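\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem, booktabs, hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\vol}{vol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\Net}{\mathcal{N}}

\title{Balanced anchors are exponentially suboptimal\\ for Lipschitz monotonic optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{polyblock outer-approximation algorithm (POA)} cuts its search space along a direction set by an anchor point.
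Rashwan recently proposed \emph{balanced} anchors, which maximise the volume guaranteed to be removed in one iteration.
We determine how far this choice is from optimal over a whole run.
We count iterations, with exact projections, for maximising an increasing function, $\frac1n$-Lipschitz in the $\ell_1$ norm, under a normal constraint on $[0,1]^n$ to a fixed tolerance $\epsilon\in(0,1)$.
Up to polynomial factors, every anchor rule needs $(e^{\epsilon-1}/\epsilon)^n$ iterations in the worst case.
POA attains this bound in expectation when its anchors are random and its candidates are clipped to the box.
Any rule whose cuts have aspect ratio bounded independently of $n$ is exponentially slower, already on a linear programme.
For balanced anchors we construct problems requiring $((1-o(1))/\epsilon)^n$ iterations, as $n\to\infty$ and then $\epsilon\to0$, which is the cost of grid search.
In this limit they lose exactly a factor $e$ per dimension.
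The construction extends to Rashwan's $\delta$-relaxed algorithm, with $\epsilon+\delta$ in place of $\epsilon$.
\end{abstract}

\section{Introduction}
The polyblock outer-approximation algorithm (POA) of Tuy \cite{tuy} maximises an increasing function over a downward closed set.
It keeps a union of boxes around the feasible region, projects the best corner of this union onto the feasible boundary, and deletes everything above the projection.
Each projection is a search along a line, and can dominate the running time when constraints are costly to evaluate \cite{learned}.
The direction of that line is a free parameter, and this paper asks how many projections a good choice can save.

\paragraph{Anchor selection}
Classical versions of POA project towards a fixed point \cite{tuy, tuy2}.
Rashwan \cite{rashwan} lets this point, the \emph{anchor}, change at every iteration, provided that the smallest component of the direction is at least a fixed fraction $\rho$ of the largest.
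Within this family he singles out the \emph{balanced} anchor, which has $\rho=1$ and projects along the main diagonal.
It removes a cube below the selected corner, and so maximises the volume which one iteration is guaranteed to remove.

That guarantee concerns a single step.
For a whole run on the unit cube, the best bound in \cite{rashwan} is about $(1+1/\delta)^n$ iterations, obtained by a volume argument for a $\delta$-relaxed algorithm with full refinement.
This is the size of a grid of spacing $\delta$, and \cite{rashwan} asks for tighter bounds under structural assumptions.
We take the assumption to be a Lipschitz objective.
We know of no earlier result comparing the worst-case exponential growth of different anchor rules.

\paragraph{Covering and random directions}
A terminating run of POA covers a superlevel set of the objective by cones, and our bounds draw on ideas from covering theory.
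Rogers \cite{rogers} showed that random translates of a convex body give coverings within a polynomial factor of the volume bound.
Covering by simplices also underlies the one-sided rate-distortion theory of the exponential distribution, due to Verd\'u \cite{verdu} and interpreted geometrically in \cite{shen}.
Our exponential directions, and the atom in our lower-bound measure, are modelled on that theory.

POA differs in that it must place each cone below a point chosen by the objective, as in online covering \cite{dgt}.
We handle this by dominating all sampling distributions with one measure, an idea which appears in reinforcement learning as \emph{coverability} \cite{xie}.
Random directions from a fixed reference point have been used in multi-objective optimisation to bound hypervolume regret \cite{golovin}.

\paragraph{Contributions}
We consider problems on $[0,1]^n$ with a normal constraint, no co-normal constraint, and an objective which is $\frac1n$-Lipschitz in the $\ell_1$ norm.
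The \emph{rate} of an anchor rule is the base of the exponential growth in $n$ of its worst-case iteration count, at a fixed tolerance $\epsilon$ and with exact projections.
We show that the optimal rate is
$$\beta := e^{\epsilon-1}/\epsilon .$$
We first prove that no rule has a smaller rate, and that every rule with a fixed $\rho>0$ has a strictly larger one (Section~\ref{sec:lower}).
We then show that directions with independent exponential components attain $\beta$, when candidates are clipped to the box (Section~\ref{sec:random}).
Finally, we construct problems on which balanced anchors visit almost a full grid per coordinate, so that their rate divided by $\beta$ tends to $e$ as $\epsilon\to0$ (Section~\ref{sec:balanced}).
For small $\epsilon$, an exponential gap remains when the Lipschitz condition is taken in any $\ell_q$ norm with $q<\infty$.
Table~\ref{tab:rates} collects the rates.

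\begin{table}[h]
\centering
\caption{Worst-case iteration rates for $\ell_1$-Lipschitz objectives. The last row is asymptotic as $\epsilon\to0$.}
\label{tab:rates}
\small\begin{tabular}{lll}\toprule
Anchor rule & Rate & Result\\ \midrule
Any & $\geq\beta$ & Theorem~\ref{thm:lower}\\
Random exponential & $=\beta$ & Theorem~\ref{thm:random}\\
Any with fixed $\rho$ & $\geq\beta\,\bigl(1+\epsilon\rho^2(1-\epsilon)^2/2\bigr)$ & Theorem~\ref{thm:lower}\\
Balanced & $=\beta\,\bigl(e+O(\sqrt{\epsilon\ln(1/\epsilon)})\bigr)$ & Theorem~\ref{thm:balanced}\\ \bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
This section specifies the problem class and the algorithm, and records the two properties of POA on which the bounds depend.

\paragraph{Notation}
Inequalities between vectors are componentwise.
We write $P(x):=\{u:u\leq x\}$, $P(V):=\bigcup_{x\in V}P(x)$ and $(z,\infty):=\{u:u>z\}$.
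The coordinate sum of $x$ is $|x|:=\sum_ix_i$, and $x^+$ is its componentwise positive part.
The all-ones vector is $\one$, the standard basis vectors are $\ee_i$, and $\#S$ is the size of a set $S$.
Throughout, $n\geq2$ and $\epsilon\in(0,1)$.

\paragraph{Lipschitz monotonic problems}
A set $\G\subset\R^n$ is \emph{normal} if $P(\G)=\G$.
We study
\begin{equation}\label{eq:problem}
f^\star:=\max\{f(x):x\in\G\cap[0,1]^n\},
\end{equation}
where $f$ is increasing and $\G$ is closed, normal and contains $0$.
We assume that $x\in\G$ implies $x^+\in\G$.
This loses no generality, since replacing $\G$ by $\{x:x^+\in\G\}$ does not change \eqref{eq:problem}.
For $1\leq q<\infty$, let $\Lip_q$ be the class of such problems with
$$f(x)-f(x')\leq n^{-1/q}\,\|x-x'\|_q\qquad\forall x,x'\in\R^n.$$
The scaling makes the mean $f(x)=|x|/n$ admissible for every $q$, and gives $\Lip_1\subset\Lip_q$.

\paragraph{Anchors and projections}
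An \emph{anchor} for $x$ is a point $y\in\G$ with $y<x$.
The projection $\pi_\G(x;y)$ is the highest point of $\G$ on the segment from $y$ to $x$, and we take it to be $x$ whenever $x\in\G$.
If $x\notin\G$, the open cone above the projection is disjoint from $\G$ \cite[Proposition~1]{rashwan}.
An anchor is \emph{$\rho$-admissible} if
\begin{equation}\label{eq:rho}
\min\nolimits_i(x_i-y_i)\geq\rho\,\max\nolimits_i(x_i-y_i).
\end{equation}
We allow $\rho=0$, which imposes no restriction.
The balanced anchor is $y=x-\|x\|_\infty\one$.

\paragraph{The algorithm}
Algorithm~\ref{alg:poa} is Algorithm~1 of \cite{rashwan} with two changes.
Condition \eqref{eq:rho} is not imposed, and a projection $z$ outside the box is clipped to the feasible candidate $z^+$ instead of being ignored.
On termination the incumbent is $\epsilon$-optimal.
Our lower bounds use only that incumbents are feasible, so they hold with or without clipping.

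\begin{algorithm}[h]
\caption{POA with an arbitrary anchor rule}\label{alg:poa}
\small\begin{algorithmic}[0]
\State $V\gets\{\one\}$, \ $\hat f\gets-\infty$
\While{$V\neq\emptyset$}
  \State $\hat x\gets\argmax_{x\in V}f(x)$
  \State $y\gets$ an anchor for $\hat x$
  \State $z\gets\pi_\G(\hat x;y)$
  \If{$f(z^+)>\hat f$}
     \State $\hat z\gets z^+$, \ $\hat f\gets f(z^+)$
  \EndIf
  \State $V\gets$ the maximal points $x$ of $P(V)\setminus(z,\infty)$ with $x\geq0$ and $f(x)\geq\hat f+\epsilon$
\EndWhile
\State\Return $\hat z$
\end{algorithmic}
\end{algorithm}

A superscript $t=0,1,\dots$ denotes the iteration, with $V^t$ and $\hat f^t$ taken at its start.
The part of the box not yet cut away is
$$Q^t:=[0,1]^n\setminus\bigcup\nolimits_{s<t}(z^s,\infty).$$
The sets $\{x\geq0:f(x)\geq\hat f^t+\epsilon\}$ are upward closed and shrink with $t$.
By induction, the vertex set $V^t$ therefore consists of the maximal points of $Q^t$ with $f(x)\geq\hat f^t+\epsilon$.

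\begin{lemma}\label{lem:basic}
Consider a run of Algorithm~\ref{alg:poa} on a problem in $\Lip_q$.
\begin{enumerate}[label=(\roman*)]
\item If $x\in Q^t$ and $f(x)\geq f^\star+\epsilon$, then iteration $t$ takes place and $f(\hat x^t)\geq f(x)$.
\item If $f(\hat x^t)\geq f^\star+\epsilon$, or if iteration $t$ is not the last, then $\|\hat x^t-(z^t)^+\|_q\geq n^{1/q}\epsilon$. In particular, $\|\hat x^t-z^t\|_\infty\geq\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\hat f^t\leq f^\star$, a maximal point of $Q^t$ above $x$ belongs to $V^t$.

(ii) By the Lipschitz condition it suffices to show that $f(\hat x^t)\geq f((z^t)^+)+\epsilon$.
In the first case this holds because $(z^t)^+$ is feasible.
In the second, any $x\in V^{t+1}$ satisfies $f(\hat x^t)\geq f(x)\geq\hat f^{t+1}+\epsilon\geq f((z^t)^+)+\epsilon$.
\end{proof}

Let $T_n$ be the supremum, over $n$-dimensional problems in a class, of the expected number of iterations of an anchor rule.
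Its \emph{rate} on that class is $\limsup_nT_n^{1/n}$.
All our lower bounds hold for the $\liminf$ as well.

\section{A lower bound for all anchor rules}\label{sec:lower}
We begin with the linear programme
\begin{equation}\label{eq:lp}
f(x)=|x|/n,\qquad\G=\{x:|x^+|\leq b\},
\end{equation}
where $b\geq0$.
To bound the length of a run, we place a measure on the points which must be removed, in such a way that every cut removes only a small share.
The problem will not depend on the anchor rule, so the bound applies even to rules which know it in advance.

\begin{theorem}\label{thm:lower}
Let $\rho\in[0,1]$ and $\tau:=\rho(1-\epsilon)$, and put
$$\beta_\rho:=\beta\,\bigl(1+\epsilon\,(e^\tau-1-\tau)\bigr),\qquad K_\rho:=\frac{\epsilon}{e(n+1)}\,\beta_\rho^{\,n}.$$
There is a $b\geq0$ for which every run of Algorithm~\ref{alg:poa} on \eqref{eq:lp} with $\rho$-admissible anchors takes at least $K_\rho$ iterations.
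\end{theorem}
\begin{proof}
Put $\theta:=(1-\epsilon)/\epsilon$ and $\eta:=\rho\epsilon$, so that $\theta\eta=\tau$.
Let $\nu_1$ be the measure on $[0,1]$ with a unit atom at $0$ and constant density $\theta e^{-\tau}$ on $(\eta,1]$.
Its mass is $Z:=1+\theta e^{-\tau}(1-\eta)$, and
$$\int_{[0,w]}e^{\theta u}\,d\nu_1(u)=e^{\theta(w-\eta)}\qquad\forall w\in[\eta,1].$$
Let $\nu$ be the product of $n$ copies of $\nu_1$.
The cube is covered by at most $(n+1)/\epsilon$ slabs of the form
$$S=\{u\in[0,1]^n:k\epsilon\leq|u|<(k+1)\epsilon\},\qquad k=0,1,\dots,$$
so we may fix one with $\nu(S)\geq\epsilon Z^n/(n+1)$.
Put $C:=(k+1+n)\epsilon$.
For $w\in[\eta,1]^n$ with $|w|\leq C$,
$$\nu(S\cap P(w))\leq e^{-\theta k\epsilon}\int_{P(w)}e^{\theta|u|}\,d\nu(u)=e^{\theta(|w|-n\eta-k\epsilon)}\leq e\cdot e^{n\theta(\epsilon-\eta)}.$$
Since $Ze^{\theta(\eta-\epsilon)}=e^{\epsilon-1}(e^\tau+\theta-\tau)=\beta_\rho$, this gives
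\begin{equation}\label{eq:share}
\nu(S\cap P(w))\leq\nu(S)/K_\rho .
\end{equation}
If $C\geq n$, then $w=\one$ shows that $K_\rho\leq1$, and there is nothing to prove.
Otherwise take $b:=n-C$, so that $f^\star=b/n$, and consider a finite run.

For $u\in S$, the point $x=\one-u$ has $f(x)>f^\star+\epsilon$.
By Lemma~\ref{lem:basic}(i) it is removed at some iteration $t$ with $f(\hat x^t)>f^\star+\epsilon$.
At such an iteration $\hat x^t\notin\G$, so $|(z^t)^+|=b$ by continuity.
Lemma~\ref{lem:basic}(ii) and \eqref{eq:rho} also give $z^t\leq\hat x^t-\eta\one$.
Hence $w^t:=\one-(z^t)^+$ lies in $[\eta,1]^n$ and has $|w^t|=C$.
As $x>z^t$ and $x\geq0$, we have $u\leq w^t$.
The sets $P(w^t)$ from these iterations therefore cover $S$, and by \eqref{eq:share} there are at least $K_\rho$ of them.
\end{proof}

We have $\beta_0=\beta$, and $e^\tau-1-\tau\geq\tau^2/2$ gives the third row of Table~\ref{tab:rates}.
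The case $\rho=0$ is not specific to POA.

\begin{corollary}\label{cor:oracle}
Suppose a randomised algorithm is given $f$, makes at most $T$ membership queries to $\G$, and returns an $\epsilon$-optimal solution with probability at least $1/2$ on every problem in $\Lip_1$. Then $T+1\geq K_0/2$.
\end{corollary}
\begin{proof}
Keep the notation above with $\rho=0$, and assume $C<n$ as before.
Draw $u$ from $\nu$ conditioned on $S$, and let $\G_u:=\G\cup P(\one-u)$.
Every $\epsilon$-optimal solution for $\G_u$ lies in $\G_u\setminus\G$.
Count the output as one more query.
With the same random bits, the runs on $\G$ and $\G_u$ agree until a query falls in $\G_u\setminus\G$.
A fixed $x\notin\G$ lies in $\G_u$ only if $u\leq\one-x^+$, which has probability at most $1/K_0$ by \eqref{eq:share}.
A union bound over the queries of the run on $\G$ completes the proof.
\end{proof}

\section{Random anchors}\label{sec:random}
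We now match Theorem~\ref{thm:lower} with a rule which uses no information about the problem.
Once $\hat x^t$ has been selected, draw a vector $\xi^t$ of $n$ independent standard exponential variables, and set
\begin{equation}\label{eq:random}
y^t:=\hat x^t-\xi^t/\min\nolimits_i\xi^t_i .
\end{equation}
Then $y^t\leq0$, so $y^t$ is an anchor.
We first prove a general bound for adaptive random covering, and then compute the distribution of a single cut.

\subsection{Adaptive random covering}
The vertices selected by POA depend on all earlier cuts, so the cuts are not independent.
The next lemma shows that this dependence costs little, as long as one measure dominates all the conditional distributions.

\begin{lemma}\label{lem:cover}
Let $\Net\subset\R^n$ be finite and let $\mu$ be a finite measure on $\R^n$.
At each step $t$, a random process either stops or chooses a point $v^t\in\Net$ and a probability measure $\kappa_t$, based on its history.
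It then draws $w^t$ with conditional law $\kappa_t$.
Suppose that at every step
$$\text{(a) }\ \kappa_t\leq\mu,\qquad\text{(b) }\ \kappa_t(P(v^t))\geq1/e,\qquad\text{(c) }\ w^s\notin P(v^t)\ \ \forall s<t.$$
Then the expected number of steps is at most $e+e^2(1+2\ln\#\Net)\,\mu(\R^n)$.
\end{lemma}
\begin{proof}
Put $A:=\ln\#\Net$ and $\Lambda_t(v):=\sum_{s<t}\kappa_s(P(v))$.
Call step $t$ \emph{good} if $\Lambda_t(v^t)\leq A$, and \emph{bad} otherwise.
This is decided before $w^t$ is drawn.

We first count the bad steps.
Since $(1-a)e^a\leq1$, for each fixed $v\in\Net$ the quantity
$$e^{\Lambda_t(v)}\cdot\mathbb{I}\bigl[w^s\notin P(v)\ \forall s<t\bigr]$$
is a non-negative supermartingale starting at $1$, held constant once the process stops.
Call $v$ \emph{exceptional} if it ever exceeds $e^A$.
By the maximal inequality for such processes, this has probability at most $e^{-A}$, so the expected number of exceptional points is at most $1$.
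At a bad step $v^t$ is exceptional, by (c).
Also by (c), the steps with $w^t\in P(v^t)$ have distinct points $v^t$.
The expected number of bad steps with $w^t\in P(v^t)$ is thus at most $1$, and by (b) the expected number of bad steps is at most $e$.

For the good steps, let $\phi_t$ equal $d\kappa_t/d\mu$ on $P(v^t)$ and zero elsewhere.
Then $0\leq\phi_t\leq1$, and
$$\int\phi_t\,d\mu\geq1/e,\qquad\int\phi_t^2\,d\mu\leq1,\qquad\int\phi_s\phi_t\,d\mu\leq\kappa_s(P(v^t)).$$
Let $\phi$ be the sum of $\phi_t$ over any $k$ good steps.
Summing the last inequality over $s<t$ gives $\int\phi^2\,d\mu\leq k(1+2A)$.
By the Cauchy--Schwarz inequality,
$$(k/e)^2\leq\Bigl(\int\phi\,d\mu\Bigr)^2\leq\mu(\R^n)\,k\,(1+2A).$$
Every run therefore has at most $e^2(1+2A)\,\mu(\R^n)$ good steps.
\end{proof}

\subsection{The distribution of a random cut}
The projection depends on $\G$, but Lemma~\ref{lem:basic}(ii) says that, after clipping, it travels an $\ell_1$ distance of at least $\gamma:=n\epsilon$.
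We therefore study a point slightly before it on the same ray, whose distribution does not involve $\G$.

Fix $x\in[0,1]^n$ with $|x|\geq\gamma$.
Let $\xi$ be as in \eqref{eq:random}, and let $\ell$ be independent and uniform on $((1-1/n)\gamma,\gamma)$.
The function $r\mapsto\sum_i\min(x_i,r\xi_i)$ is continuous and increases strictly until it reaches $|x|$.
There is thus a unique $r>0$ with
\begin{equation}\label{eq:virtual}
w:=(x-r\xi)^+,\qquad|x-w|=\ell .
\end{equation}
Let $\kappa_x$ be the law of $w$.
Let $\Net$ be the set of points of $[0,1]^n$ whose coordinates are multiples of $g:=\epsilon/(2n)$, so that $\#\Net\leq(3n/\epsilon)^n$.
Write $v(x)$ for the highest point of $\Net$ below $x$.

\begin{lemma}\label{lem:law}
There is a measure $\mu$ with $\mu(\R^n)\leq e^2n^{3/2}\beta^n$ such that every $x\in[0,1]^n$ with $|x|\geq\gamma$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $\kappa_x\leq\mu$;
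\item $\kappa_x(P(v(x)))\geq1/e$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each non-empty $J\subset\{1,\dots,n\}$, of size $j$, consider the points of $[0,1]^n$ with support $J$.
Let $\mu$ have constant density $en\,j!\,\gamma^{-j}$ on this set, with respect to $j$-dimensional volume.
Using $n!\leq e\sqrt n\,(n/e)^n$,
$$\mu(\R^n)=en\,\frac{n!}{\gamma^n}\sum_{j=1}^n\frac{\gamma^{n-j}}{(n-j)!}\leq en\,\frac{n!\,e^\gamma}{\gamma^n}\leq e^2n^{3/2}\beta^n .$$

(i) The support of $w$ is non-empty, since $|w|=|x|-\ell>0$.
Fix $J$, and put $B:=\sum_{i\notin J}x_i$ and $\sigma:=\sum_{i\in J}\xi_i$.
If $w$ has support $J$, then $\ell=B+r\sigma>B$, and so
$$x_J-w_J=(\ell-B)\,\xi_J/\sigma,\qquad\xi_i\geq x_i\,\sigma/(\ell-B)\quad\forall i\notin J .$$
The vector $\xi_J/\sigma$ is uniform on the standard simplex and independent of $\sigma$, which has the gamma distribution of shape $j$.
Given $\ell>B$ and $\xi_J/\sigma$, the inequalities on the right therefore hold with probability
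$$\mathbb{E}\,e^{-B\sigma/(\ell-B)}=\bigl((\ell-B)/\ell\bigr)^j .$$
As $\ell$ has density $n/\gamma$ on its range, the vector $(\ell-B)\xi_J/\sigma$ has density $(n/\gamma)(j-1)!/(\ell-B)^{j-1}$ at a point of coordinate sum $\ell-B$.
The density of $w$ on the points with support $J$ is thus at most
$$\frac n\gamma\,\frac{(j-1)!}{(\ell-B)^{j-1}}\Bigl(\frac{\ell-B}{\ell}\Bigr)^j\leq\frac n\gamma\,\frac{(j-1)!}{\ell^{\,j-1}}\leq\frac{en\,j!}{\gamma^j},$$
where the last step uses $(1-1/n)^{n-1}\geq1/e$.

(ii) The event $\min_i\xi_i\geq|\xi|/n^2$ has probability $(1-1/n)^{n-1}\geq1/e$.
Since $r|\xi|\geq\ell\geq\gamma/2$, on this event $r\xi_i\geq\gamma/(2n^2)=g$ for every $i$, and so $w\leq v(x)$.
\end{proof}

\subsection{Complexity of random anchors}
The two lemmas combine to give the upper bound.

\begin{theorem}\label{thm:random}
On every problem in $\Lip_1$, Algorithm~\ref{alg:poa} with the anchors \eqref{eq:random} terminates after an expected number of iterations at most
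$$130\,n^{5/2}\ln(3n/\epsilon)\,\beta^n .$$
Its rate on $\Lip_1$ is therefore $\beta$, which is optimal.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(ii), every iteration except possibly the last has $|\hat x^t|\geq\gamma$.
We take the iterations with this property as the steps of Lemma~\ref{lem:cover}.
Put $v^t:=v(\hat x^t)$, and define $w^t$ by \eqref{eq:virtual} from $\hat x^t$, $\xi^t$ and a fresh copy of $\ell$.
Lemma~\ref{lem:law} gives conditions (a) and (b).

For (c), let $s<t$, so that iteration $s$ is not the last.
Write $z^s=\hat x^s-r'\xi^s$.
As $|\hat x^s-(z^s)^+|\geq\gamma>\ell$, the number $r'$ exceeds the $r$ of \eqref{eq:virtual}, and hence $z^s<w^s$.
If $w^s\leq v^t$ held, we would have $\hat x^t>z^s$, which contradicts $\hat x^t\in Q^t$.

The expected number of iterations is therefore at most
$$1+e+e^4n^{3/2}\bigl(1+2n\ln(3n/\epsilon)\bigr)\beta^n .$$
This is below the stated bound because $n\geq2$ and $\beta\geq1$.
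Optimality of the rate is Theorem~\ref{thm:lower} with $\rho=0$.
\end{proof}

The rule can be kept inside the framework of \cite{rashwan}.
Conditioning $\xi^t$ on $\min_i\xi^t_i\geq|\xi^t|/n^2$ multiplies $\mu$, and hence the bound, by at most $e$, and makes the anchors $n^{-2}$-admissible.
Thus \eqref{eq:rho} is compatible with the optimal rate when $\rho=n^{-2}$, and incompatible with it for any fixed $\rho>0$.

Lemma~\ref{lem:cover} also applies to other norms, although there we do not claim optimality.

\begin{proposition}\label{prop:lq}
Let $1\leq q<\infty$, and draw the vectors $\xi^t$ in \eqref{eq:random} uniformly from $\mathcal{B}:=\{u>0:\|u\|_q<1\}$.
The resulting rate on $\Lip_q$ is at most $e^{2\sqrt\epsilon}/(\omega_q\,\epsilon)$, where
$$\omega_q:=(eq)^{1/q}\,\Gamma(1+1/q)=\int_0^\infty e^{(1-u^q)/q}\,du>1 .$$
\end{proposition}
\begin{proof}
Put $\gamma:=n^{1/q}\epsilon$, $w^t:=\hat x^t-\gamma\xi^t$ and $v^t:=v(\hat x^t)$.
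Let $\mu$ have density $1/\vol(\gamma\mathcal{B})$ on $W:=[0,1]^n-\gamma\mathcal{B}$, which gives (a).
The set $\mathcal{B}$ contains $(g/\gamma)\one+(1-\frac1{2n})\mathcal{B}$, so $\gamma\xi^t\geq g\one$ with probability at least $(1-\frac1{2n})^n\geq\frac12$, which gives (b).
At every iteration but the last, Lemma~\ref{lem:basic}(ii) gives $z^t<w^t$, and (c) follows as before.

Points of $W$ satisfy $w\leq\one$ and $\|(-w)^+\|_q^q\leq n\epsilon^q$.
For any $a>0$, therefore,
$$\vol(W)\leq\int_{w\leq\one}e^{a(n\epsilon^q-\|(-w)^+\|_q^q)}\,dw=e^{an\epsilon^q}\bigl(1+\Gamma(1+1/q)\,a^{-1/q}\bigr)^n .$$
Taking $a=\epsilon^{-q^2/(q+1)}$ gives $a\epsilon^q=a^{-1/q}\leq\sqrt\epsilon$, so $\vol(W)\leq e^{2n\sqrt\epsilon}$.
Finally $\vol(\gamma\mathcal{B})=\gamma^n\,\Gamma(1+1/q)^n/\Gamma(1+n/q)$, whose $n$-th root tends to $\omega_q\epsilon$ by Stirling's formula.
\end{proof}

\section{Balanced anchors}\label{sec:balanced}
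The loss $\beta_\rho/\beta$ in Theorem~\ref{thm:lower} tends to $1$ as $\epsilon\to0$.
We now show that the true loss of balanced anchors tends to $e$.

We work in the box $[0,N]^n$ with $N\approx1/\epsilon$.
A balanced cut of side $1$ at an integer vertex removes no other integer vertex, so we want about $N^n$ such vertices.
Cuts of side $1$ cannot be used to create them all, since the children of such a cut lie closer to $\G$ than their parent and are soon pruned.
We instead use much larger cuts to build $p$ staircases of spacing $p$, shifted along the diagonal.
Their intersection has vertices at spacing $1$.

\subsection{Cut schedules}
It is convenient to design the cuts first and the problem afterwards.
A \emph{schedule} in $[0,N]^d$ is a finite sequence of \emph{sources} $x^t$ and integer \emph{sizes} $N\geq\lambda_0\geq\lambda_1\geq\dots\geq1$, in which $x^t$ is a maximal point of the region $R^t$ defined by
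$$R^0:=[0,N]^d,\qquad z^t:=x^t-\lambda_t\one,\qquad R^{t+1}:=R^t\setminus(z^t,\infty).$$
Here $N$ is an integer.
Each region is closed, and downward closed within the box.
By induction, $x\in R^t$ implies $\lceil x\rceil\in R^t$, so all maximal points are integer.

\begin{lemma}\label{lem:realise}
Consider a schedule of length $T\geq1$ in $[0,N]^n$ whose sources all have last coordinate $N$.
Suppose that, for some $D>nN\epsilon$,
\begin{equation}\label{eq:far}
\bigl|\bigl(x^t-(z^s)^+\bigr)^+\bigr|\geq D\qquad\forall s,t.
\end{equation}
Then there is a problem in $\Lip_1$ on which the first $T$ iterations of Algorithm~\ref{alg:poa} with balanced anchors select the vertices $x^t/N$, without ties, and project them to $z^t/N$.
\end{lemma}
\begin{proof}
Multiply the coordinates by $N$ and the objective by $nN$.
The objective must then be $1$-Lipschitz in $\ell_1$, and the tolerance becomes $nN\epsilon$.
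Choose numbers $D\geq\alpha_0>\dots>\alpha_{T-1}>\max(nN\epsilon,D-1)$, and define
$$\G:=\bigcup\nolimits_sP\bigl((z^s)^+\bigr),\qquad f(x):=\max\nolimits_s\bigl(\alpha_s-|(x^s-x)^+|\bigr).$$
This problem is in the class, and $f\leq0$ on $\G$ by \eqref{eq:far}.

Suppose the first $t$ iterations follow the schedule, so that $Q^t=R^t$.
The point $x^t$ is maximal and has $f(x^t)\geq\alpha_t>f^\star+nN\epsilon$, so it is a vertex.
Any other vertex $x$ is an integer point of $R^t$.
It does not lie above $x^t$, which is maximal, nor above any $x^s$ with $s<t$, which has been removed.
The terms of $f(x)$ with $s\leq t$ are thus at most $D-1<\alpha_t$, and those with $s>t$ are at most $\alpha_s<\alpha_t$.
Hence $x^t$ is the unique best vertex.

Its balanced anchor is $x^t-N\one$, and $z^t\in\G$ lies on the segment between them.
It remains to show that $x^t-\lambda\one\not\leq(z^s)^+$ for all $s$ and all $\lambda<\lambda_t$.
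For $s\leq t$ this follows from the last coordinate, as $N-\lambda>N-\lambda_s\geq0$.
For $s>t$ we have $x^s\notin(z^t,\infty)$, so some coordinate satisfies $(z^s)^+_i\leq x^s_i\leq x^t_i-\lambda_t<x^t_i-\lambda$.
\end{proof}

\subsection{Intersecting shifted staircases}
Fix an integer $p\geq2$ with $2p<N$.
For $c\in\{1,\dots,p\}$ and $x\in\R^d$, round each coordinate of $x$ up to the nearest integer congruent to $N-c$ modulo $p$, and let $\Phi_c(x)$ be the sum of the results.
We first show that a schedule can produce a sublevel set of $\Phi_c$, apart from points of small coordinate sum.

\begin{lemma}\label{lem:stair}
Let $M\leq M_c$ be integers, and put $L_c:=\{x\in[0,N-p-c]^d:\Phi_c(x)\leq M_c\}$.
There is a schedule in $[0,N]^d$, with sizes in $\{p,p+c\}$ and sources of coordinate sum greater than $M$, whose final region $R_c$ satisfies
$$L_c\subset R_c\subset L_c\cup\{x:|x|\leq M\}.$$
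\end{lemma}
\begin{proof}
For integers $h\geq0$ and $\lambda\geq1$, consider the grid $(h+\lambda\mathbb{Z})^d\cap[0,h]^d$.
Every $x\in[0,h]^d$ has a least grid point above it, its \emph{rounding}.
A cut of size $\lambda$ at a grid point $v$ removes $x$ exactly when this rounding lies above $v$.
Let $U$ be an upward closed subset of the grid, and cut at its points in order of non-increasing coordinate sum.
This removes exactly those points of $[0,h]^d$ whose rounding is in $U$.
When its turn comes, each $v\in U$ is still present, as it lies above no earlier source.
Every other point of $[0,h]^d$ above $v$ has been removed by then, as its rounding is a point of $U$ with larger sum.

We apply this twice.
First take $h=N$ and $\lambda=p+c$, and let $U$ consist of the grid points with sum greater than $M$ and some coordinate equal to $N$.
This leaves the box $[0,N-p-c]^d$ intact, and removes every point outside it with sum greater than $M$.

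Next take $h=N-p-c$ and $\lambda=p$, and let $U$ consist of the grid points with sum greater than $M_c$.
Any point above such a source has sum greater than $M$, so it survived the first stage only if it lies in the smaller box.
The sources are therefore maximal in the whole region.
What remains of the smaller box is $L_c$.
\end{proof}

Running these schedules in the same box would fail, since each would remove the sources of the others.
One extra coordinate per schedule keeps them apart.

\begin{lemma}\label{lem:intersect}
Take $p$ schedules in $[0,N]^d$ with sizes at most $2p$ and final regions $R_1,\dots,R_p$.
There is a schedule in $[0,N]^d\times[0,N]^p$ whose final region $R$ satisfies
$$(x,N\one)\in R\iff x\in R_1\cap\dots\cap R_p .$$
Each of its steps has a source $(v,N\one-j\ee_c)$ and a size $\lambda$, where $0\leq j\leq2p$ and $(v,\lambda)$ is a step of the $c$-th schedule.
\end{lemma}
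\begin{proof}
Given a region in $[0,N]^d\times[0,N]^p$, its \emph{top slice} is the set of $x$ for which it contains $(x,N\one)$.
Its \emph{$c$-th slice} is the set of $x$ for which it contains $(x,N\one-2p\,\ee_c)$.
Merge the given schedules into one list with non-increasing sizes, preserving the order within each.
We imitate the steps of this list in turn.
Between steps, the $c$-th slice will equal the current region of the $c$-th schedule, and the top slice will equal the intersection of these regions.

Consider a step $(v,\lambda)$ of the $c$-th schedule.
A point of the region above $(v,N\one-2p\,\ee_c)$ has the form $(x,N\one-j\ee_c)$, with $x\geq v$ in the $c$-th slice.
As $v$ is maximal in that slice, $x=v$.
The point of this form with least $j$ is therefore maximal in the region, and we make a cut of size $\lambda$ there.

This cut removes $(v-\lambda\one,\infty)$ from the top slice.
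It does not meet any slice $c'\neq c$, because $N-2p\leq N-\lambda$.
If $j+\lambda>2p$, it removes $(v-\lambda\one,\infty)$ from the $c$-th slice, and the step is complete.
Otherwise that slice is unchanged, the least $j$ increases by $\lambda$, and we repeat.
\end{proof}

\subsection{Complexity of balanced anchors}
It remains to count the vertices of the intersection and to arrange condition \eqref{eq:far}.

\begin{theorem}\label{thm:balanced}
Let $N:=\lceil1/\epsilon\rceil-1$, and let $p\geq2$ be an integer with $2p<N$.
For all sufficiently large $n$, there is a problem in $\Lip_1$ on which Algorithm~\ref{alg:poa} with balanced anchors takes at least
$$\frac{(N-2p)^d}{(dN)^p}\quad\text{iterations, where }d:=n-p-\lceil n/p\rceil .$$
On every class $\Lip_q$, the rate of balanced anchors lies between $(N-2p)^{1-1/p}$ and $1+1/\epsilon$.
As $\epsilon\to0$, it is therefore $\bigl(1+O(\sqrt{\epsilon\ln(1/\epsilon)})\bigr)/\epsilon$.
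\end{theorem}
\begin{proof}
On $\{1,\dots,N-2p\}^d$, each $\Phi_c$ takes values in $\{1,\dots,dN\}$.
Some subset $X$ with at least $(N-2p)^d/(dN)^p$ points therefore has $\Phi_c$ equal to a constant $M_c$ for every $c$.
As $c$ varies, an integer is rounded up by each of $0,\dots,p-1$ exactly once, so
$$\sum\nolimits_c\Phi_c(x)=p\,|x|+dp(p-1)/2\qquad\forall x\in\mathbb{Z}^d .$$
All points of $X$ thus have the same coordinate sum $M$, and $M\leq M_c$ for every $c$.

Apply Lemma~\ref{lem:stair} with these values.
Every $x\in X$ lies in each $L_c$, and so in $\bigcap_cR_c$.
Given a coordinate $i$, choose $c$ with $x_i\equiv N-c$ modulo $p$.
Then $\Phi_c(x+\ee_i)=M_c+p$ and $|x+\ee_i|>M$, so $x+\ee_i\notin R_c$.
Since the regions are closed under rounding up, $x$ is a maximal point of $\bigcap_cR_c$.

Combine the $p$ schedules by Lemma~\ref{lem:intersect}, and append $m:=\lceil n/p\rceil$ coordinates equal to $N$ to every source.
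The result is a schedule in $[0,N]^n$, because the face on which the new coordinates equal $N$ evolves as before.
At its end, the points $(x,N\one)$ with $x\in X$ are maximal.
Extend the schedule by a cut of size $1$ at each of them.
Such a cut removes only those integer points which lie above its source, so each of these points is still maximal when its turn comes.

We now verify \eqref{eq:far} with $D:=n-2p$.
If $\lambda_s\geq p$, the last $m$ coordinates alone contribute at least $mp\geq n$.
If $\lambda_s=1$, then $z^s\geq0$ and $|z^s|=M+(p+m)N-n$.
Every source has $|x^t|\geq M+(p+m)N-2p$, so in this case
$$|(x^t-z^s)^+|\geq|x^t|-|z^s|\geq n-2p .$$
Since $N\epsilon<1$, we have $D>nN\epsilon$ for large $n$.
Lemma~\ref{lem:realise} then gives a problem requiring at least $\#X$ iterations.
Letting $n\to\infty$ gives the lower bound on the rate.

The upper bound is essentially the volume argument of \cite{rashwan}.
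If $s<t$, then $z^s\leq\hat x^s-\epsilon\one$ by Lemma~\ref{lem:basic}(ii), so $\hat x^t_i\leq\hat x^s_i-\epsilon$ for some $i$.
The integer vectors $\lfloor\hat x^t/\epsilon\rfloor$ are therefore distinct, and there are at most $(1+1/\epsilon)^n$ of them.
The final claim follows by taking $p=\lceil\sqrt{N\ln N}\rceil$.
\end{proof}

For example, at $\epsilon=10^{-2}$ the optimal rate is below $37.2$, while $p=13$ shows that the balanced rate exceeds $52$.
At $\epsilon=10^{-3}$ the corresponding figures are $369$ and $785$, with $p=57$.
The ratio of the two rates on $\Lip_1$ tends to $e$.
By Proposition~\ref{prop:lq}, the limiting loss on $\Lip_q$ is at least $\omega_q>1$ per dimension, which is $\sqrt{\pi e/2}>2$ for the Euclidean norm.

The construction also applies to the $\delta$-relaxed POA \cite[Algorithm~2]{rashwan}.
That algorithm projects along the diagonal onto $\G_\delta:=\G-\delta\one$, takes $\min(z+\delta\one,\one)$ as its candidate, and refines only the vertices in $(z+\delta\one,\infty)$.

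\begin{corollary}\label{cor:relaxed}
Let $\delta>0$ and $\epsilon+\delta<1$.
The iteration lower bound of Theorem~\ref{thm:balanced} holds for the $\delta$-relaxed POA, with $N:=\lceil1/(\epsilon+\delta)\rceil-1$.
\end{corollary}
\begin{proof}
Take the problem $(f,\G)$ constructed for tolerance $\epsilon+\delta$, on the unit cube, and run the relaxed algorithm on $(f,\G+\delta\one)$.
The eroded set is $\G$, so the projections are unchanged.
All vertices and projections along the schedule lie in $\frac1N\mathbb{Z}^n$, and $\delta<1/N$, so every vertex in $(z,\infty)$ is refined.
Since $f\leq0$ on $\G$, every incumbent has value at most $\delta$.
Every source has value greater than $\epsilon+\delta$, so none is pruned, and the run follows the schedule.
\end{proof}

With $\epsilon=10^{-2}$ and $\delta=10^{-3}$, the choice $p=12$ gives a rate above $46$.
Random anchors solve the unrelaxed problem to the same tolerance at a rate below $37.2$.

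\section{Conclusions}
For $\ell_1$-Lipschitz objectives under a normal constraint, the best worst-case iteration rate of POA is $e^{\epsilon-1}/\epsilon$.
A memoryless random anchor attains it, and no algorithm achieves a smaller rate of membership queries.
The balanced anchor is optimal for a single cut, but for small $\epsilon$ its rate is essentially that of grid search.

These results count projections, and are asymptotic in the dimension.
They do not bound the number of stored vertices, which random anchors may increase.
The polynomial factors are also too large to rank the rules in the four to six dimensions tested in \cite{rashwan}, so that comparison requires experiments.

Two theoretical questions remain.
The objective in Theorem~\ref{thm:balanced} is piecewise linear and tailored to the schedule.
For linear objectives we have proved only the smaller loss of Theorem~\ref{thm:lower}, and we do not know whether the full factor $e$ occurs there.
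We also do not know whether the best $\rho$-admissible rule, for a fixed $\rho\in(0,1)$, loses a factor per dimension which stays above $1$ as $\epsilon\to0$.

\end{document}
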